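# Min-Max Regret on Matroids with Generalized Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized interval uncertainty restricts the weights of $n$ items by intervals and by lower and upper bounds on the total deviations of $m$ subsets of items. We study the problem of finding a matroid basis of minimum worst-case regret under this model, with $m$ part of the input. For a laminar family of subsets, we prove that it reduces, at the loss of a constant factor, to two problems with the min-max criterion. This gives a polynomial-time $O(\log^2 n)$-approximation, and a constant ratio if $m$ is fixed or the matroid is uniform. For an arbitrary family with upper bounds only, we obtain the ratio $O(\log m+\log n)$. Under standard complexity assumptions, the first ratio cannot be improved to $\log^{2-\epsilon}n$, the second cannot be improved to $o(\log n)$, and no polylogarithmic ratio is possible with lower and upper bounds on two laminar families.

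**Keywords** min-max regret, generalized interval uncertainty, laminar family, matroid, approximation algorithm.

## 1 Introduction

Let $X\subseteq\{0,1\}^n$ be the set of bases of a matroid on the items $N=\{1,\dots,n\}$, given by an independence oracle. We identify sets of items with their incidence vectors and write $c(S)=\sum_{i\in S}c_i$. For a weight vector $c$, the nominal problem is

$$z(c)=\min_{x\in X}cx.$$

Selection, representative selection and the minimum spanning tree problem are special cases. The weights are uncertain and belong to the generalized interval uncertainty set $U$ of Yaman [23]. It consists of the vectors $c=l+\delta$ with

$$\lambda_k\le\delta(N_k)\le\Lambda_k\qquad k\in K,\tag{1}$$

$$0\le\delta_i\le u_i-l_i\qquad i\in N,\tag{2}$$

where $|K|=m$, the sets $N_k\subseteq N$ are distinct and nonempty, and $\Lambda_k\ge\lambda_k\ge0$. We assume integer data, $U\ne\emptyset$, $n\ge2$ and $m\ge1$. The family is *laminar* if any two of its sets are disjoint or nested. In that case $m\le2n$.

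The min-max problem and the min-max regret problem are

$$RCO(U)\qquad\min_{x\in X}\ lx+F(x),\quad\text{where }F(x)=\max_{c\in U}\,(c-l)x,$$

$$MMR(U)\qquad\min_{x\in X}\ R(x),\quad\text{where }R(x)=\max_{c\in U}\,\bigl(cx-z(c)\bigr).$$

Throughout, $x^*$ is an optimal solution of $MMR(U)$ and $R^*=R(x^*)$.

Yaman proves that $RCO(U)$ reduces to $2^m$ nominal problems when the family is laminar. She closes by pointing to regret as the criterion for which the lower bounds $\lambda_k$ may matter more, and whose robust counterpart is much harder to handle. A small example shows the difficulty.

▶ **Example.** We select $q\ge2$ items out of $2q$. The first $q$ items have weights in $[0,3]$ and the others have weight 2. With intervals only, a solution with $j$ uncertain items has regret $j+2(q-j)$. Taking all uncertain items is optimal, and this is also the best solution for the midpoints of the intervals.

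Now require the uncertain weights to sum to at least $3(q-1)$. No interval shrinks, and no worst-case weight changes. The midpoint solution still has regret $q$, but the regret of taking all certain items drops from $2q$ to 2. So a single lower bound makes the ratio of the midpoint solution unbounded, whereas this ratio is at most 2 for intervals [17].

Our main result gives nearly matching bounds on the approximability of $MMR(U)$, with no restriction on $m$.

▶ **Theorem 1.** *Let $X$ be the set of bases of a matroid, let $m$ be part of the input and fix $\epsilon\in(0,1)$.*

*(a) If $\lambda=0$, then $MMR(U)$ has a polynomial-time $O(\log m+\log n)$-approximation for any family of sets. For some $\kappa>0$, it is NP-hard to approximate within $\kappa\log n$, even if the family is a partition.*

*(b) If the family is laminar and $\lambda$ is arbitrary, then $MMR(U)$ has a polynomial-time $O(\log(2m)\log n)$-approximation. It has no polynomial-time $\log^{2-\epsilon}n$-approximation unless NP has quasi-polynomial Las Vegas algorithms.*

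*(c) If the family is a union of two laminar families and $\lambda$ is arbitrary, then $MMR(U)$ has no polynomial-time $2^{\log^{1-\epsilon}n}$-approximation unless NP has quasi-polynomial algorithms.*

*The algorithms are deterministic, and the negative statements hold for spanning trees in multigraphs. All statements also hold for $RCO(U)$ with $l\ge0$.*

Thus, on a laminar family, allowing lower bounds raises the exponent of the logarithm from 1 to 2.

The main step towards (b) is a reduction of regret to the min-max criterion. For $\alpha\ge1$, we call a basis $x$ *$\alpha$-robust* if

$$lx+F(x)\le ly+\alpha F(y)\qquad\text{for all }y\in X.$$

The 1-robust bases are the optimal solutions of $RCO(U)$. If $l\ge0$, an $\alpha$-robust basis is an $\alpha$-approximate solution.

▶ **Theorem 2.** *Let $X$ be the set of bases of a matroid and suppose that the family is laminar. In polynomial time, one can construct two instances of $RCO$, each with a laminar family of $m$ sets. One is defined on the matroid and the other on its dual, each extended by $n$ loops. From $\alpha$-robust bases of these instances, one can compute in polynomial time a basis $x\in X$ with*

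$$R(x)\le(224\alpha+66)R^*.$$

In particular, Yaman's theorem yields a constant ratio for regret when $m$ is fixed (Corollary 12).

Section 2 discusses earlier work and represents $U$ by flows. Sections 3 and 4 prove Theorems 2 and 1, respectively. Section 5 contains final remarks.

## 2 Related results and a network representation

For the min-max criterion, Goerigk and Lendl [11] study partitions without lower bounds. They give a reduction to $2^m$ nominal problems, which [23] extends to laminar families. For unbounded $m$, they solve selection by dynamic programming and show that representative selection is as hard to approximate as set cover. Elbassioni [9] gives approximations under polyhedral uncertainty whose ratios in general depend on a width parameter of the set.

The regret spanning tree problem with intervals was studied by Yaman et al. [24]. Under intervals, the midpoint solution is a 2-approximation for any nominal problem [17]. Some constant ratio is NP-hard to achieve for spanning trees [18], so a constant loss in Theorem 2 is unavoidable unless P = NP. Guarantees for an explicit list of scenarios depend on the length of the list [1], while $U$ can have exponentially many extreme points. For general convex sets, even evaluating the regret is NP-hard [20]. Our algorithms never evaluate it. We are not aware of an earlier polylogarithmic guarantee for $MMR(U)$ with unbounded $m$.

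The min-max algorithms of Section 4 adapt known greedy methods: the covering algorithm of Wolsey [22], recursive greedy [4, 5] and the distorted objective of Harshaw et al. [15]. Related methods apply to group and polymatroid Steiner problems; see [4] and, for recent progress, [2].

We write $w^+$ for the positive part of a vector $w$, and $w|_A$ for the vector that equals $w$ on $A$ and zero elsewhere. A *polymatroid function* is a nondecreasing submodular set function $g$ with $g(\emptyset)=0$. We put $g(A\mid S)=g(A\cup S)-g(S)$. We use the multiple exchange theorem of Greene [12]: *if $x,y$ are bases and $A\subseteq x\setminus y$, then there is $B\subseteq y\setminus x$ such that $x-A+B$ and $y-B+A$ are both bases.*

In the rest of this section and in Section 3, the family is laminar. Consider the rooted tree whose nodes are the items, the indices $k\in K$ and a root 0. The parent $p(i)$ of an item is the smallest set containing it. The parent $p(k)$ is the smallest set strictly containing $N_k$. If there is no such set, the parent is 0. The items and the root are called *terminals*, and we let $N_i=\{i\}$ for an item $i$.

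The constraint matrix of (1)–(2) is totally unimodular, so $U$ is an integral polytope and $R^*$ is an integer. Fix an integer point $c^0\in U$. For $v\in N\cup K$, let

$$d_v^+=\max_{c\in U}\,(c-c^0)(N_v),\qquad d_v^-=\max_{c\in U}\,(c^0-c)(N_v).$$

Then $U$ is described by the inequalities $-d_v^-\le(c-c^0)(N_v)\le d_v^+$. Replace the edge above $v$ by an arc $(p(v),v)$ of capacity $d_v^+$ and an arc $(v,p(v))$ of capacity $d_v^-$.

A *routing* $\phi$ assigns nonnegative amounts to directed paths between distinct terminals and respects the capacities. Let $\phi_i^{\rm in}$ and $\phi_i^{\rm out}$ be the amounts that end and start at item $i$. Then

$$U=\{c^0+\phi^{\rm in}-\phi^{\rm out}:\phi\text{ is a routing}\}.\tag{3}$$

Indeed, $(\phi^{\rm in}-\phi^{\rm out})(N_v)$ is the net flow from $p(v)$ to $v$. Conversely, for $c\in U$, the net flows $(c-c^0)(N_v)$ are conserved at the nodes of $K$ and hence decompose into paths between terminals.

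For $w\in\mathbb R_+^n$ and $y\in\mathrm{conv}(X)$, define

$$G^+(w)=\max_\phi\phi^{\rm in}w,\qquad G^-(w)=\max_\phi\phi^{\rm out}w,\qquad\rho(y)=c^0y-z(c^0).$$

The functions $G^\pm$ are nondecreasing, convex and positively homogeneous. They are evaluated by linear programs with $O(n^2)$ variables. We have $\rho\ge0$ and $\rho(x^*)\le R^*$. By (3),

$$(c-c^0)(w-w')\le G^+(w)+G^-(w')\qquad\text{for all }c\in U\text{ and }w,w'\ge0.\tag{4}$$

The *mirror instance* consists of the dual matroid, the set $-U$ and the point $-c^0$. It has the same laminar family. Passing to it reverses all arcs and interchanges $G^+$ and $G^-$. The values of $R$ and $\rho$ at $N\setminus x$ in the mirror instance equal those at $x$ in the original one.

## 3 Proof of Theorem 2

We first locate a set $Z$, not necessarily a basis, that is close to $x^*$ as measured by $G^+$ and $G^-$. One min-max problem then decides which items may be added to $Z$, and another decides which may be removed. The exchange theorem combines the two answers.

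▶ **Lemma 3.** *For $S\subseteq N$, the value $G^+(S)$ is the minimum capacity of a set of arcs that meets every path from a terminal to a different terminal in $S$. The same holds for $G^-(S)$ and the paths that start in $S$. For every $w\ge0$, the maps $A\mapsto G^\pm(w|_A)$ are polymatroid functions.*

**Proof.** Build a network whose nodes are the arcs of the tree, with their capacities. Join $(v,v')$ to $(v',v'')$ whenever $v''\ne v$. Join a source to every arc that leaves a terminal, and join $(p(i),i)$ to a separate sink for each item $i$.

A walk in a tree that never turns back is a path. Hence the source-sink paths correspond to the paths from a terminal to a different item. The first claim is now the max-flow min-cut theorem.

The vectors of amounts that can be delivered to the sinks of a network form a polymatroid [21]. So $G^+$ is a polymatroid function on sets, and the greedy algorithm gives

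$$G^+(w|_A)=\int_0^\infty G^+(\{i\in A:w_i>\theta\})\,d\theta.$$

Each integrand is a polymatroid function of $A$. The claims for $G^-$ follow from the mirror instance. ◀

The next lemma depends on the tree structure. It bounds the total amount by which items can individually deviate in both directions.

▶ **Lemma 4.** *For all $S\subseteq N$,*

$$\sum_{i\in S}\min\{d_i^+,d_i^-\}\le2G^+(S)+2G^-(S).$$

**Proof.** Let $C$ be the union of the two minimum sets of arcs in Lemma 3. Its capacity is at most $G^+(S)+G^-(S)$. Delete $C$. For $i\in S$, let $I_i$ be the set of nodes from which $i$ can be reached, and let $O_i$ be the set of nodes that can be reached from $i$. Both are subtrees that contain $i$ and no other terminal. Moreover,

$$O_i\cap I_j=\emptyset\qquad\text{for distinct }i,j\in S.\tag{5}$$

All arcs entering $I_i$ belong to $C$, and every path from another terminal to $i$ uses one of them. Their capacity is therefore at least $G^+(\{i\})$, which is at least $d_i^+$ by (4). Likewise, the arcs leaving $O_i$ belong to $C$ and have capacity at least $d_i^-$.

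Call the node of a subtree closest to the root its top. If two subtrees intersect, then one contains the top of the other. Let $S_1$ consist of those $i\in S$ for which the top of $I_i$ lies in $O_i$. For $i\in S\setminus S_1$, the top of $O_i$ lies in $I_i$.

Suppose that $I_i$ and $I_j$ intersect for distinct $i,j\in S_1$. We may assume that the top of $I_i$ lies in $I_j$. It also lies in $O_i$, which contradicts (5). So the sets $I_i$ with $i\in S_1$ are disjoint, and an arc enters at most one of them. Hence $\sum_{i\in S_1}d_i^+$ is at most the capacity of $C$.

In the same way, the sets $O_i$ with $i\in S\setminus S_1$ are disjoint, and $\sum_{i\in S\setminus S_1}d_i^-$ is at most the capacity of $C$. Adding the two bounds proves the lemma. ◀

▶ **Lemma 5.** *For every $y\in\mathrm{conv}(X)$, both $G^+((x^*-y)^+)$ and $G^-((y-x^*)^+)$ are at most $4(R^*+\rho(y))$.*

**Proof.** The two quantities are convex in $y$ and the bound is affine, so we may assume that $y$ is a basis. By passing to the mirror instance, it suffices to bound the first quantity.

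Let $S=x^*\setminus y$ and take a routing of total amount $G^+(S)$ whose paths all end in $S$. Choose $A\subseteq S$ uniformly at random, and keep the paths that end in $A$ and do not start in $A$. The ends of a path are distinct, so it is kept with probability at least $1/4$. By (3), there are therefore $A\subseteq S$ and $c\in U$ with

$$(c-c^0)(A)\ge G^+(S)/4\qquad\text{and}\qquad c_i\le c_i^0\ \text{ for }i\notin A.$$

Take $B\subseteq y\setminus x^*$ such that $x^*-A+B$ and $y-B+A$ are bases. Since $\rho(y-B+A)\ge0$, we have $c^0(A)-c^0(B)\ge-\rho(y)$. Comparing $x^*$ with $x^*-A+B$ under $c$ gives

$$R^*\ge c(A)-c(B)\ge G^+(S)/4+c^0(A)-c^0(B)\ge G^+(S)/4-\rho(y).\qquad◀$$

We will separate the inequalities of Lemma 5 approximately, using the following form of the greedy analysis of Fisher et al. [10].

▶ **Lemma 6.** *Given a matroid, an oracle for a polymatroid function $g$ and a vector $b$, one can find in polynomial time a basis $S$ with $2g(S)+b(S)\ge g(O)+b(O)$ for every basis $O$.*

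**Proof.** Start with the empty set. Among the items that preserve independence, repeatedly add one with the largest increase of $g+b$, even if this increase is negative. Let $s_1,\dots,s_r$ be the items of the resulting basis $S$ in this order.

By Brualdi's bijective exchange theorem [3], we can write $O=\{o_1,\dots,o_r\}$ so that each $S-s_j+o_j$ is a basis. Then $o_j$ was a candidate in step $j$, and the increase in that step was at least $g(\{o_j\}\mid S)+b_{o_j}$. Summing gives

$$g(S)+b(S)\ge g(O\mid S)+b(O)\ge g(O)-g(S)+b(O).\qquad◀$$

▶ **Lemma 7.** *One can find in polynomial time a set $Z\subseteq N$ such that*

$$G^+(x^*\setminus Z)\le16R^*,\qquad G^-(Z\setminus x^*)\le16R^*,$$

$$G^-(x^*\setminus Z)\le32R^*,\qquad G^+(Z\setminus x^*)\le32R^*.$$

**Proof.** For an integer $t\ge0$, let $P_t$ be the set of $x\in\mathrm{conv}(X)$ that satisfy $\rho(x)\le t$ and

$$\sum_{i\in y}\phi_i^{\rm out}(1-x_i)\le4(t+\rho(y)),\qquad\sum_{i\notin y}\phi_i^{\rm in}x_i\le4(t+\rho(y))\tag{6}$$

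for all bases $y$ and all extreme routings $\phi$. These inequalities have polynomial encoding length. By Lemma 5, $x^*\in P_t$ whenever $t\ge R^*$.

We test a point $x$ as follows. First check that $x\in\mathrm{conv}(X)$ and $\rho(x)\le t$, and return a violated inequality if either check fails. Next apply Lemma 6 with $g(A)=G^-((\mathbf 1-x)|_A)$ and $b=-8c^0$. The resulting basis $y$ satisfies

$$2G^-((y-x)^+)-8\rho(y)\ge G^-((x^*-x)^+)-8\rho(x^*).$$

If $G^-((y-x)^+)>4(t+\rho(y))$, then $y$ and an optimal extreme routing give a violated inequality in (6), which we return. Otherwise, the left side above is at most $8t$. Finally, repeat this step in the mirror instance with the point $\mathbf 1-x$. If no inequality is returned, we accept $x$. An accepted point satisfies

$$\rho(x)\le t,\qquad G^-((x^*-x)^+)\le8t+8R^*,\qquad G^+((x-x^*)^+)\le8t+8R^*.\tag{7}$$

Until it accepts a point, the test acts as a separation oracle for $P_t$. Nonemptiness of a rational polytope can be decided in polynomial time from a separation oracle and a bound on the encoding length of its inequalities [13, Chapter 6]. So the ellipsoid method either reaches an accepted point or proves that $P_t$ is empty. The first outcome is certain if $t\ge R^*$.

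The integer $R^*$ lies between 0 and $(u-l)(N)$. By bisection, we find a value $t$ for which a point $\bar x$ is accepted, while either $t=0$ or $P_{t-1}$ is empty. In both cases $t\le R^*$.

Let $Z=\{i:\bar x_i\ge1/2\}$. The incidence vectors of $x^*\setminus Z$ and $Z\setminus x^*$ are at most $2(x^*-\bar x)^+$ and $2(\bar x-x^*)^+$, respectively. The first two bounds now follow from Lemma 5 with $y=\bar x$, and the last two follow from (7). ◀

**Proof of Theorem 2.** Compute $Z$ by Lemma 7. To define the first instance, add a loop $i'$ for each item $i$ and put it in the same sets as $i$. Item $i$ has weight $c_i^0+\xi_i$ and loop $i'$ has weight $\eta_i$, where

$$0\le\xi_i\le d_i^+,\quad-d_i^-\le\eta_i\le0\qquad i\notin Z,$$

$$\xi_i=0,\quad-d_i^-\le\eta_i\le d_i^+\qquad i\in Z,$$

$$-d_k^-\le(\xi+\eta)(N_k)\le d_k^+\qquad k\in K.$$

This is a generalized interval uncertainty set with a laminar family of $m$ sets. The worst-case weight of a basis $x$ is $c^0x+F_1(x)$, where $F_1(x)=\max\xi(x\setminus Z)$. We claim that

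$$\sum_{i\in x\setminus Z}(c_i-c_i^0)^+\le F_1(x)\le3G^+(x\setminus Z)+2G^-(x\setminus Z)\qquad\text{for all }c\in U.\tag{8}$$

For the left inequality, take $\xi=(c-c^0)^+|_{N\setminus Z}$ and $\eta=c-c^0-\xi$. For the right one, every feasible pair $(\xi,\eta)$ satisfies $c^0+\xi+\eta\in U$ and

$$\xi_i\le(\xi_i+\eta_i)^++\min\{d_i^+,d_i^-\}.$$

Sum this over $i\in x\setminus Z$. The first terms add up to at most $G^+(x\setminus Z)$ by (4), and Lemma 4 bounds the second terms. This proves (8).

The second instance is obtained by the same construction from the mirror instance and the set $N\setminus Z$. Up to an additive constant, the worst-case weight of its basis $N\setminus x$ is $c^0x+F_2(x)$, where

$$\sum_{i\in Z\setminus x}(c_i^0-c_i)^+\le F_2(x)\le3G^-(Z\setminus x)+2G^+(Z\setminus x)\qquad\text{for all }c\in U.\tag{9}$$

By Lemma 7, both $F_1(x^*)$ and $F_2(x^*)$ are at most $112R^*$. Hence, if $x^1$ and $N\setminus x^2$ are $\alpha$-robust for the two instances, then

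$$\rho(x^j)+F_j(x^j)\le\rho(x^*)+112\alpha R^*\qquad j=1,2.\tag{10}$$

Let $A=(x^2\cap Z)\setminus x^1$, and take $B\subseteq x^1\setminus x^2$ such that $x^1-B+A$ and $x^2-A+B$ are bases. Their values of $\rho$ are nonnegative and sum to $\rho(x^1)+\rho(x^2)$. The first of these bases contains $x^2\cap Z$ and is contained in $x^1\cup Z$. The greedy algorithm finds a basis $x$ of minimum $c^0$-weight subject to these two inclusions. It satisfies

$$\rho(x)\le\rho(x^1)+\rho(x^2),\qquad x\setminus Z\subseteq x^1\setminus Z,\qquad Z\setminus x\subseteq Z\setminus x^2.$$

Let $c\in U$. By (8) and (9), we have $(c-c^0)(x-Z)\le F_1(x^1)+F_2(x^2)$. By (4) and Lemma 7, we have $(c-c^0)(Z-x^*)\le64R^*$. Therefore

$$\begin{aligned}cx-z(c)&\le R^*+c(x-x^*)\\&=R^*+\rho(x)-\rho(x^*)+(c-c^0)(x-Z)+(c-c^0)(Z-x^*)\\&\le65R^*-\rho(x^*)+\sum_{j=1,2}\bigl(\rho(x^j)+F_j(x^j)\bigr)\\&\le(224\alpha+66)R^*,\end{aligned}$$

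where the last step uses (10) and $\rho(x^*)\le R^*$. ◀

## 4 Proof of Theorem 1

We first compute $\alpha$-robust bases for laminar families. We then treat arbitrary families without lower bounds, and finally give the hardness reductions.

For the algorithms, we lower each $u_i$ to $\max_{c\in U}c_i$, which does not change $U$. Then $d_i:=u_i-l_i$ equals $F(\{i\})$. We use the definition of $F$ for all nonnegative vectors. It is nondecreasing, subadditive and positively homogeneous. For $T\subseteq N$, let $c^T$ equal $l$ on $T$ and $u$ elsewhere, and let $\gamma(T)=z(c^T)$.

▶ **Lemma 8.** *For every $T\subseteq N$, the map $A\mapsto\gamma(T)-\gamma(T\cup A)$ is a polymatroid function. If $x$ is an optimal basis for $c^T$, then $lx+F(x)\le\gamma(T)+F(T)$.*

**Proof.** Let $r$ be the rank function and $\theta_0=\min_il_i$. The greedy algorithm gives

$$\gamma(T)=r(N)\theta_0+\int_{\theta_0}^\infty\Bigl(r(N)-r\bigl(\{i:u_i\le\theta\}\cup\{i\in T:l_i\le\theta\}\bigr)\Bigr)d\theta.$$

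The subtracted rank is nondecreasing and submodular in $T$, which proves the first claim. The second follows from $F(x)\le F(T)+d(x\setminus T)$. ◀

For a laminar family and $J\subseteq K$, define

$$T_J=\{i\in N:p(i)\in J\},\qquad a(J)=\sum_{k\in J:\,p(k)\notin J}\Lambda_k-\sum_{k\in K\setminus J:\,p(k)\in J}\lambda_k.$$

The following lemma is the decomposition behind Yaman's theorem [23]. We include a short proof.

▶ **Lemma 9.** *If the family is laminar, then $F(T_J)\le a(J)$ for all $J\subseteq K$. For every $y\subseteq N$, there is $J\subseteq K$ with $F(y)=a(J)+d(y\setminus T_J)$.*

**Proof.** Every feasible deviation $\delta$ satisfies

$$\delta(T_J)=\sum_{k\in J:\,p(k)\notin J}\delta(N_k)-\sum_{k\in K\setminus J:\,p(k)\in J}\delta(N_k)\le a(J).\tag{11}$$

Let $\delta$ attain $F(y)$. Keep the arc $(p(v),v)$ if the upper bound on $\delta(N_v)$ in (1) or (2) is slack, and keep $(v,p(v))$ if the lower bound is slack. Neither the root nor an item outside $y$ can reach an item of $y$, since sending flow along such a path would increase $\delta(y)$.

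Let $J$ consist of the nodes of $K$ that can reach an item of $y$. Then all bounds used in (11) are tight. Moreover, $\delta_i=0$ on $T_J\setminus y$ and $\delta_i=d_i$ on $y\setminus T_J$. Hence $\delta(y)=a(J)+d(y\setminus T_J)$. ◀

We replace the enumeration of all $2^m$ sets $J$ by a recursive greedy search.

▶ **Lemma 10.** *Consider a forest on a node set $V$ with $|V|<2^h$, where $h\ge0$ is an integer. Let $a(J)$, $J\subseteq V$, be a sum of terms, each depending only on the membership in $J$ of one node or of two adjacent nodes. Let $g$ be a polymatroid function on $V$. With $O(2^h|V|)$ evaluations of $g$, one can find $J\subseteq V$ such that*

$$hg(J)-a(J)\ge g(J')-a(J')\qquad\text{for all }J'\subseteq V.$$

**Proof.** We use induction on $h$. The case $V=\emptyset$ is trivial. Otherwise, choose a node $v$ whose removal leaves components $V_1,\dots,V_q$ with at most $|V|/2$ nodes each.

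Consider each choice $J_0\in\{\emptyset,\{v\}\}$ in turn. On the sets $J$ with $J\cap\{v\}=J_0$, we can write $a(J)=a_0+\sum_{j=1}^qa_j(J\cap V_j)$, where each $a_j$ has the same form as $a$. For $j=1,\dots,q$, obtain $J_j\subseteq V_j$ recursively, using $h-1$, $a_j$ and $g(\,\cdot\mid J_0\cup\dots\cup J_{j-1})$. Let $J=J_0\cup\dots\cup J_q$.

Take any $J'$ with $J'\cap\{v\}=J_0$. Summing the recursive guarantees and using monotonicity and submodularity, we get

$$(h-1)g(J\mid J_0)-a(J)\ge\sum_{j=1}^qg(J'\cap V_j\mid J)-a(J')\ge g(J')-g(J)-a(J').$$

Since $g(J\mid J_0)\le g(J)$, the required inequality holds for this $J'$. Of the two candidates, return the one with the larger value of $hg(J)-a(J)$.

Each node is chosen as $v$ in at most $2^{h-1}$ calls, and each call accounts for a constant number of evaluations. ◀

▶ **Lemma 11.** *Suppose that the family is laminar, and let $h=\lceil\log_2(m+2)\rceil$ and $s=\lceil h\ln n\rceil$. An $(s+1)$-robust basis can be found in polynomial time, by solving $O(m^2s)$ nominal problems.*

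**Proof.** Let $w_t=(1-1/h)^{s-t}$ and $T^0=\emptyset$. For $t=1,\dots,s$, apply Lemma 10 to the forest on $K$, the function $a$ of Lemma 9 and

$$g(J)=\frac{w_t}{h}\bigl(\gamma(T^{t-1})-\gamma(T^{t-1}\cup T_J)\bigr).$$

This is a polymatroid function by Lemma 8. Call the result $J_t$ and put $T^t=T^{t-1}\cup T_{J_t}$. At the end, return an optimal basis $x$ for $c^{T^s}$.

Fix $y\in X$ and let $J'$ be the set given by Lemma 9. Put

$$e_t=\gamma(T^t)-ly-d(y\setminus T_{J'}).$$

Since $\gamma(T^{t-1}\cup T_{J'})\le ly+d(y\setminus T_{J'})$, Lemma 10 gives

$$w_t(e_{t-1}-e_t)-a(J_t)\ge\frac{w_t}{h}e_{t-1}-a(J').$$

Equivalently, $w_te_t+a(J_t)\le w_{t-1}e_{t-1}+a(J')$.

For $i\in T_{J'}$, we have $d_i=F(\{i\})\le F(T_{J'})\le a(J')$. So $e_0\le d(y\cap T_{J'})\le n\,a(J')$. Also $w_0\le1/n$ and $w_s=1$. Summing over $t$ yields

$$e_s+\sum_{t=1}^sa(J_t)\le(s+1)a(J').$$

By Lemmas 8 and 9 and the subadditivity of $F$,

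$$lx+F(x)\le\gamma(T^s)+\sum_{t=1}^sa(J_t)\le ly+d(y\setminus T_{J'})+(s+1)a(J')\le ly+(s+1)F(y).\qquad◀$$

When the min-max problems can be solved exactly, the logarithms disappear.

▶ **Corollary 12.** *If the family is laminar, then $MMR(U)$ has a 290-approximation on any matroid whose running time is $2^m$ times a polynomial. For the selection problem, this ratio is achieved in polynomial time for arbitrary $m$.*

**Proof.** By Lemma 9, a 1-robust basis is found by minimizing $a(J)+c^{T_J}x$ over $J\subseteq K$ and bases $x$. This takes $2^m$ nominal problems.

For selection, both matroids in Theorem 2 are uniform matroids with added loops. The minimum is then found by dynamic programming on the tree, as in [11] for partitions. The state at a node records whether it belongs to $J$ and how many items below it are selected. Children are merged one at a time.

In both cases, Theorem 2 applies with $\alpha=1$. ◀

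The next two lemmas concern an arbitrary family with $\lambda=0$. The set $D=U-l$ of feasible deviations is then closed downwards in $\mathbb R_+^n$.

▶ **Lemma 13.** *If $\lambda=0$, then an $s$-robust basis with $s=\lceil\log_2n\rceil+1$ can be found in polynomial time.*

**Proof.** Start with $T=\emptyset$ and let $w_t=2^{t-s}$. In round $t=1,\dots,s$, repeatedly add to $T$ a set $N_k$ with $w_t(\gamma(T)-\gamma(T\cup N_k))>\Lambda_k$, until there is none. Return an optimal basis $x$ for the final vector $c^T$.

Fix $y\in X$ and let $e_t$ be the value of $\gamma(T)-ly$ after $t$ rounds. At the end of round $t$, let $g(A)=\gamma(T)-\gamma(T\cup A)$. The marginal values of $g$ along an ordering of $y$ give a vector $b\ge0$, supported on $y$, with $b(y)=g(y)$ and $b(A)\le g(A)$ for all $A$. We have $w_tg(N_k)\le\Lambda_k$ and $g(\{i\})\le d_i$, so $w_tb\in D$. Hence $w_te_t\le w_tg(y)\le F(y)$.

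The budgets of the sets added in round $t$ sum to at most $w_t(e_{t-1}-e_t)$. The sum of these budgets over all rounds bounds the final value of $F(T)$. Since $e_0\le d(y)\le nF(y)$ and $w_1\le1/n$, Lemma 8 gives

$$lx+F(x)-ly\le e_s+\sum_{t=1}^sw_t(e_{t-1}-e_t)=w_1e_0+\sum_{t=1}^{s-1}w_te_t\le sF(y).\qquad◀$$

Without the tree, we locate the set $Z$ by a linear relaxation of the regret. Similar relaxations of bilinear programs are analyzed by randomized rounding in [8].

▶ **Lemma 14.** *Suppose that $\lambda=0$, and let $s=\lceil\log_2n\rceil+1$ and $\beta=\lceil\log_2(11m)\rceil$. A basis $x$ with $R(x)\le(1+4s+8\beta)R^*$ can be found in polynomial time.*

**Proof.** As $D$ is closed downwards, we have

$$l(x^*-y)+F((x^*-y)^+)\le R^*\tag{12}$$

for all $y\in X$. By convexity, (12) holds on $\mathrm{conv}(X)$. Define

$$\Psi(x)=\max\{\delta x+2\beta\,l(x-y):\delta\in D,\ y\in\mathrm{conv}(X),\ \delta_i\le d_i(1-y_i)\text{ for }i\in N\}.$$

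We claim that $\Psi(x^*)\le2\beta R^*$. Fix a feasible pair $(\delta,y)$. By [6], there is a random basis $Y$ with expectation $y$ such that

$$\Pr[Y\cap A=\emptyset]\le\prod_{j\in A}(1-y_j)\qquad\text{for all }A\subseteq N.\tag{13}$$

Let $\delta_j'=\delta_j/(1-y_j)$ for $j\notin Y$, and $\delta_j'=0$ otherwise. Then $\delta_j'\le d_j$, and $d_j\le\Lambda_k$ for $j\in N_k$. In particular, $\delta'(N_k)=0$ if $\Lambda_k=0$.

Fix an item $i$ with $y_i<1$ and a set with $\Lambda_k>0$. We use $2^\theta\le1+\theta$ on $[0,1]$, expand the product and apply (13) to obtain

$$\mathbb E\bigl[2^{\delta'(N_k)/\Lambda_k}\mid i\notin Y\bigr]\le2\,\mathbb E\Bigl[\prod_{j\in N_k\setminus\{i\}}\Bigl(1+\frac{\delta_j'}{\Lambda_k}\Bigr)\Bigm|i\notin Y\Bigr]\le2\prod_{j\in N_k}\Bigl(1+\frac{\delta_j}{\Lambda_k}\Bigr)\le2e.$$

Let $\mathcal E$ be the event $\delta'/\beta\in D$. Markov's inequality and a union bound give $\Pr[\mathcal E\mid i\notin Y]\ge1-2em2^{-\beta}\ge1/2$. Hence $\mathbb E[\mathbf 1_{\mathcal E}\delta_i']\ge\delta_i/2$. This also holds if $y_i=1$, because then $\delta_i=0$. By (12),

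$$\tfrac12\delta x^*\le\mathbb E[\mathbf 1_{\mathcal E}\,\delta'x^*]\le\beta\,\mathbb E[F(x^*\setminus Y)]\le\beta\bigl(R^*-l(x^*-y)\bigr),$$

which proves the claim.

The value and a subgradient of $\Psi$ are found by linear optimization over a polytope with a polynomial separation oracle. So a minimizer $\bar x$ of $\Psi$ over $\mathrm{conv}(X)$ can be computed in polynomial time [13], and $\Psi(\bar x)\le2\beta R^*$.

Taking $y=x^*$ in the definition of $\Psi(\bar x)$ gives

$$F((\bar x-x^*)^+)+2\beta\,l(\bar x-x^*)\le2\beta R^*.$$

Together with (12) for $y=\bar x$, this first yields $|l(\bar x-x^*)|\le R^*$. The same two inequalities then yield $F((\bar x-x^*)^+)\le4\beta R^*$ and $F((x^*-\bar x)^+)\le2R^*$. So $Z=\{i:\bar x_i\ge1/2\}$ satisfies

$$F(Z\setminus x^*)\le8\beta R^*,\qquad F(x^*\setminus Z)\le4R^*.$$

Now set $u_i=l_i$ for $i\in Z$. In this modified instance, the worst-case deviation of a basis $x$ is $F(x\setminus Z)$. Lemma 13 gives a basis $x$ with $l(x-x^*)+F(x\setminus Z)\le4sR^*$. In the original instance,

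$$R(x)\le R^*+l(x-x^*)+F(x\setminus Z)+F(Z\setminus x^*)\le(1+4s+8\beta)R^*.\qquad◀$$

**Proof of Theorem 1.** The algorithm in (a) is that of Lemma 14. The algorithm in (b) combines Theorem 2 with Lemma 11. For $RCO(U)$ with $l\ge0$, we use Lemmas 13 and 11 directly.

In all three hardness reductions, $l=0$, the items that are not loops are divided into classes, and a basis takes one item from each class. This is the spanning tree problem on a path with parallel edges and loops. Every class has at least two items. Therefore, if a scenario attains $F(x)$ and vanishes on all items outside $x$ that are not loops, then its nominal optimum is zero and $R(x)=F(x)$. We exhibit such a scenario in each case, so the reductions apply to both criteria. Their sizes are polynomial, which affects only the choice of $\kappa$ and $\epsilon$.

*(a)* We use the set cover reduction of [11] with each item doubled. There is a class for each element, with two items for each set that contains the element. Let $N_k$ consist of the items of set $k$, and put $\Lambda_k=u_i=1$.

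A basis corresponds to a cover, and $F(x)$ is the number of sets $N_k$ that it meets. This value is attained by placing one unit on a chosen item in each such set. Every cover contains one that arises from a basis. Set cover is NP-hard to approximate within some constant times the logarithm of the instance size [7].

*(b)* An instance of the group Steiner problem on trees consists of a rooted tree on a node set $V$, groups $Q_1,\dots,Q_q\subseteq V$ and a cost $w_v\ge0$ for the edge above each node $v$. The cost at the root is zero. The goal is a cheapest rooted subtree that meets all groups. Unless NP has quasi-polynomial Las Vegas algorithms, this problem cannot be approximated within $\log^{2-\epsilon}$ of the input size [14].

Class $j$ has two items located at each node of $Q_j$, and one loop is located at every node. Let $V_v$ consist of $v$ and its descendants, and let $N_v$ be the set of items located in $V_v$. This family is laminar. Put

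$$\lambda_v=w(V_v),\qquad\Lambda_v=u_i=w(V).$$

For a basis $x$, the set $W_x=\{v:N_v\cap x\ne\emptyset\}$ is a feasible rooted subtree. Every feasible rooted subtree contains one of this form.

The total deviation is $w(V)$. The lower bounds at the highest nodes outside $W_x$ force at least $w(V\setminus W_x)$ of it onto items outside $x$. Hence $F(x)\le w(W_x)$. Conversely, add $w_v$ to the deviation of an item of $x\cap N_v$ if $v\in W_x$, and to that of the loop at $v$ otherwise. This scenario is feasible and shows that $R(x)=F(x)=w(W_x)$.

*(c)* Consider a graph without isolated nodes whose edges are divided into classes. We must choose one edge from each class so that the number of distinct endpoints is minimum. This problem contains Min-Rep, so it cannot be approximated within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms [19].

For each edge $e=\{v,v'\}$, create two items in its class with $u_i=2$, and two loops $(e,v)$ and $(e,v')$ with $u_i=1$. These four items form a set $N_e$ with $\lambda_e=0$ and $\Lambda_e=2$. For each node $v$, the loops $(e,v)$ form a set $N_v$ with $\lambda_v=|N_v|-1$ and $\Lambda_v=|N_v|$. The sets $N_e$ are pairwise disjoint, and so are the sets $N_v$.

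A chosen item of edge $e$ has deviation at most $\sum_{v\in e}(1-\delta_{(e,v)})$. For each node $v$, the terms $1-\delta_{(e,v)}$ are nonnegative and sum to at most 1 over its incident edges. So $F(x)$ is at most the number of endpoints of chosen edges.

To attain this number, assign each endpoint $v$ to one chosen edge $e$ that contains it, and put $\delta_{(e,v)}=0$. Give all other loops deviation 1. Give each chosen item the number of nodes assigned to its edge, and give the remaining items zero. This scenario is feasible, so $R(x)=F(x)$ equals the number of endpoints. ◀

## 5 Concluding Remarks

The algorithmic statements of Theorem 1 do not extend from matroids to all polynomially solvable nominal problems. Take the graph problem used for (c) and connect its classes in series. Represent each edge $\{v,v'\}$ by two parallel paths, each with two arcs labeled $v$ and $v'$. Give every arc the interval $[0,1]$ and every label a budget of 1. The regret of a path is then the number of its labels, as in the minimum label path problem [16]. So the hardness in (c) holds for shortest paths even with a partition and no lower bounds.

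Two quantitative questions remain. We have not optimized the constant in Corollary 12, and it would be interesting to know how close to 2 it can be brought. It also remains to close the gap between $\log^{2-\epsilon}n$ and $\log^2n$ in Theorem 1(b).
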